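\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsthm,amsmath,amssymb,url}

\DeclareMathOperator{\pty}{pty}
\DeclareMathOperator{\pos}{pos}
\DeclareMathOperator{\lev}{lev}
\DeclareMathOperator{\need}{need}
\DeclareMathOperator{\tol}{tol}
\DeclareMathOperator{\vol}{vol}
\newcommand{\Lift}{\textnormal{\textsc{Lift}}}
\newcommand{\Merge}{\textnormal{\textsc{Merge}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\NN}{\mathbb{N}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{A polynomial time algorithm for parity games\\
that finds narrow dominions in almost $O(mn)$ time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gimbert and Ibsen-Jensen~\cite{gij} analysed the quasi-polynomial algorithm of
Calude et al.\ for parity games, and polynomial bounds of degree about $40$ have
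since been announced. We give a deterministic polynomial algorithm in which the
large exponent falls only on the \emph{width} of a dominion, which is at most the
number of values of any progress measure on it. For every $\eps>0$ there is a
constant $c$ such that, with $n$ vertices, $m$ edges and any number of
priorities, time $O((mn)^{1+\eps}K^c)$ suffices to find a part of a player's
winning region containing all of that player's dominions of width at most $K$.
If the starting vertex is promised to lie in a dominion of width at most a given
$K$, its winner is found in time $O(m^{1+\eps}K^c)$. The worst-case exponent,
reached at $K=n$, is not improved.
\end{abstract}

\paragraph*{Parity games}
The game is played on a directed graph $(V,E)$ with $n$ vertices, $m$ edges and
no sink. Each vertex $v$ belongs to Anke or to Boris and has a priority
$\pty(v)\in\{1,\dots,M\}$. After renumbering, $M=O(n)$. The owner of the current
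vertex chooses the next one. Anke wins if the largest priority seen infinitely
often is even, and Boris wins otherwise. Every vertex is won by one of
them~\cite{zielonka}.

Even priorities are \emph{good} for Anke and \emph{bad} for Boris, and conversely
for odd ones. The opponent of a player $P$ is $\bar P$. We say that $P$
\emph{forces} a property from $v$ if some successor of $v$ has it, when $P$ owns
$v$, or if all successors have it, when $\bar P$ owns $v$. A \emph{dominion} of
$P$ is a set from which $P$ can win while keeping the play inside the set. The
number of edges starting in a set $U$ is $\vol(U)$. Logarithms are in base $2$.

\paragraph*{Certificates}
Consider a set $D\subseteq V$, a map $\pos:D\to\{1,\dots,K\}$ to
\emph{positions}, and a \emph{gap} in $\{0,\dots,M\}$ between any two consecutive
positions. Let $\lev(i,j)$ be the largest gap between positions $i$ and $j$, with
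$\lev(i,i)=0$. In the arguments of $\lev$, a vertex stands for its position.
These data form a \emph{certificate of $P$ of width $K$} if from every $v\in D$
player $P$ forces a successor $u\in D$ such that
\begin{itemize}
\item $\pos(u)<\pos(v)$ and $\lev(u,v)\ge\pty(v)$, if $\pty(v)$ is bad for $P$;
\item $\pos(u)\le\pos(v)$ or $\lev(u,v)<\pty(v)$, if $\pty(v)$ is good for $P$.
\end{itemize}

Every dominion $D$ of $P$ carries a \emph{progress measure}~\cite{spm}. This is a
map from $D$ to tuples of integers, indexed by the bad priorities and compared
lexicographically from the highest index. From each $v\in D$, player $P$ forces
a successor in $D$ whose tuple, restricted to the indices $\ge\pty(v)$, is at
most that of $v$, and smaller if $\pty(v)$ is bad. Take as positions the distinct
tuples in increasing order, and as gap the highest index where two consecutive
tuples differ. This gives a certificate. The \emph{width} of $D$ is the least
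width of a certificate on $D$, so it is at most $|D|$.

\paragraph*{Earlier work}
The statistics game of Calude et al.~\cite{calude} is solved in~\cite{gij} in
time $m\,n^{\log(1+M/\log n)+O(1)}$. Lifting over succinct trees~\cite{jl,fij}
lowers the additive constant, and finds the dominions of width at most $K\ge2$ in
time $mM^{O(\log K)}$. The exponent $\log K$ is inherent in that method: a tree
of height $d$ that is universal for trees with $K$ leaves has at least
$\binom{\lfloor\log K\rfloor+d-1}{\lfloor\log K\rfloor}$ leaves~\cite{univ}.
Polynomial time was announced in 2026, as a consequence of OpenAI's recursive
price search~\cite{oailp}. The best explicit bound I found in the literature is
$O(m+n^{40}(M+1))$ arithmetic operations, derived by Comin~\cite{comin} from an
algorithm of Hajiaghayi and Mittal.

Theorem~\ref{theo:time} replaces the factor $M^{O(\log K)}$ by a polynomial in
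$K$, with an almost quadratic or almost linear dependence on the graph. For
instance, let $M=n^{\Omega(1)}$ and let every vertex lie in a dominion of width
at most $K$, where $K=n^{o(1)}$ is unbounded. The tree bound is then
superpolynomial, the polynomial bound exceeds $n^{40}$, and ours is
$O((mn)^{1+\eps})$ for every $\eps>0$. For $K$ close to $n$ our exponent is far
above $40$, so there we fall short of the known bound.

Several ingredients are borrowed. Recursing with one size bound per player is due
to Parys~\cite{parys}. Giving each vertex two weights and measuring progress by
their product is, as I recall, an idea of~\cite{oaimp}. Boosting the weight of
mispredicted coordinates, and passing multiplicative weights through the
recursion so that a failure forces a gain, come from~\cite{oailp}, which I know
through the account in~\cite{comin}. No result of these papers is used in the
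proofs.

\paragraph*{Labellings and weightings}
The \emph{levels} are $L=\{1,\dots,M+1\}$. A \emph{labelling} is a map
$x:V\to L\cup\{0\}$. Comparisons, maxima and minima of maps are pointwise, and
$x|_\ell$ denotes $x$ with all values below $\ell$ replaced by $0$. A large label
expresses a strong claim of a player on a vertex.

Fix $\eps$ such that $1/\eps$ is a positive integer, and put
\[
\delta=\eps/12,\qquad R=h^{4/\eps},\qquad a=(\log R)/\delta,\qquad
t=12/\delta,\qquad t_0=t+\log h+3\enspace,
\]
where $h\ge1/\delta$ is a power of two that depends only on $\eps$ and is chosen
in Lemma~\ref{lem:sum}.

A \emph{weighting of size $N$} on $U\subseteq V$ is a pair $w=(w_A,w_B)$ of
positive functions on $U$, one for each player, with $w_A^a\,w_B\ge1/N$. The
exponent $a$ is what makes the running time asymmetric. For $S\subseteq U$ and
$\Lambda\in\{h,R\}$, put $\alpha=(\log\Lambda)/a\le1$ and
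\[
w[S,\Lambda]=\Big(\frac{w_A}{1+2\alpha\delta},\ \frac{\Lambda w_B}{2}\Big)
\text{ on }S,\qquad
w[S,\Lambda]=\Big(\frac{(1+\alpha)w_A}{1+2\alpha\delta},\ \frac{w_B}{2}\Big)
\text{ outside }S.
\]
This weighting has size $2\Lambda^{3\delta-1}N$, because
$(1+\alpha)^a\ge2^{a\alpha}=\Lambda$ and
$(1+2\alpha\delta)^a\le e^{2\delta\log\Lambda}\le\Lambda^{3\delta}$.

A \emph{cap} on $U$ is a labelling that is zero outside $U$. Given a labelling
$x$ of player $P$, a cap $\kappa$ and a weighting $w$, the \emph{base rule}
replaces $x(v)$ by $\max(x(v),\kappa(v))$ at every $v\in U$ with $w_P(v)\le1$.

\paragraph*{The algorithm}
There are two mutually recursive procedures. \Lift{} raises the labels of one
player, and \Merge{} interleaves calls of \Lift{} for the two players.

\smallskip\noindent{\bf Lift.}
A call $\Lift(P,U,x,y,\kappa,w)$ receives a player $P$, a nonempty set $U$,
labellings $x$ of $P$ and $y$ of $\bar P$, and a cap $\kappa$ and a weighting $w$
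on $U$, the latter with its size $N$. It returns a labelling $x'$ with
$x\le x'\le\max(x,\kappa)$. It also receives a map $f:L\to\NN$, which defines the
measure $\mu_f(I)=\sum_{\ell\in I}2^{f(\ell)}$, and it returns a \emph{gain}
$g:L\to\NN$. The gain is the maximum of $0$ and the maps \emph{recorded} below.

If $N<1$, the call applies the base rule. Otherwise it works in rounds
$j=0,1,\dots$ on disjoint intervals $I\subseteq L$ called \emph{cells}. Each cell
has a set $U_I\subseteq U$, and is dropped if this set is empty. Round $0$ has
the single cell $L$, with $U_L=\{v:\kappa(v)\ge1\}$. A round has three steps.
\begin{enumerate}
\item Test every cell $I$ as described below, obtaining a labelling $x_I$. A
vertex $v\in U_I$ has a \emph{claim} in $I$ if $x_I(v)\in I$. To \emph{accept}
the claim is to replace $x(v)$ by $\max(x(v),x_I(v))$.
\item Accept a claim if its cell is a singleton, or if its vertex has at least
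$h$ claims in higher cells of this round. Let $U'_I$ be the set of vertices with
an unaccepted claim in $I$.
\item If $\vol(U'_I)\ge2^{(t_0-j)/2}\vol(U)$, \emph{abandon} $I$: record
$t\cdot\mathbf 1_I$ and, if $P$ is Boris, accept the remaining claims in $I$.
Otherwise split $I$ into a singleton and the intervals on either side of it, each
of the two having $\mu_f$-measure at most $\mu_f(I)/2$. Each nonempty part $I'$
is a cell of the next round, with
$U_{I'}=\{v\in U'_I:\kappa(v)\ge\min I'\}$.
\end{enumerate}
When no cell is left, the call returns $x$. This happens within
$t_0+2\log\vol(U)+2$ rounds.

\smallskip\noindent{\bf Test of a cell $I=[\theta,\theta']$.}
Let $z(v)=\max(y(v),\theta-1)$ if $x(v)<\theta$, and $z(v)=0$ otherwise. Put
\[
x_P=x|_\theta,\qquad \kappa_P=\min(\kappa,\theta')\cdot\mathbf 1_{U_I},\qquad
x_{\bar P}=z\cdot\mathbf 1_{V\setminus U_I},\qquad
\kappa_{\bar P}=z\cdot\mathbf 1_{U_I}\enspace.
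\]
Let $S_0=U_I$. For $s=1,\dots,R$, call \Merge{} on $U_I$ with these labellings
and caps, and with the weightings
\[
w^A=\big(w_A/(1-\delta),\,w_B\big),\qquad w^B=w[S_{s-1},R]\enspace.
\]
Both are given the size $2R^{3\delta-1}N$, which is legitimate since
$(1-\delta)^a\le1/R$. If the result is $(x'_A,x'_B)$, let $S_s$ be the set of
$v\in U_I$ from which Anke forces a successor $u$ with
\begin{equation}\label{eq:step}
x'_A(u)\ge\pty(v)\ \text{ if $\pty(v)$ is odd},\qquad
x'_B(u)<\pty(v)\ \text{ if $\pty(v)$ is even}.
\end{equation}
The test ends with the \emph{final call}
$x_I=\Lift(P,U_I,x,y,\kappa_P,w[S_R,h])$.

\smallskip\noindent{\bf Merge.}
This procedure receives a set $U$ and, for each player $P$, a labelling $x_P$, a
cap $\kappa_P$ and a weighting $w^P$. It returns one labelling for each player.
If both sizes are below $1$, it applies the base rule to $x_P,\kappa_P,w^P$ for
both players. Otherwise it \emph{chooses} the player $P$ for whom $w^P$ has the
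larger size, Anke in case of a tie. Let $\Merge'$ denote \Merge{} with the same
set, caps and weightings, except that the component $w^P_P$ is doubled. This
divides the size of $w^P$ by $2^a$ if $P$ is Anke, and by $2$ if $P$ is Boris.
The procedure computes
\[
(x^1_P,x^1_{\bar P})=\Merge'(x_P,x_{\bar P}),\qquad
x^2_P=\Lift(P,U,x^1_P,x^1_{\bar P},\kappa_P,w^P)\enspace,
\]
and returns $\Merge'(x^2_P,x_{\bar P})$. In this last call the opponent restarts
from its original labelling.

\smallskip\noindent{\bf Repetitions.}
The \emph{children} of a call of \Lift{} are the calls of \Lift{} made by its
tests, either as final calls or through \Merge. For a child of size $N'$ in the
test of $I$, put
\[
\rho=\frac{N'\vol(U_I)}{N\vol(U)},\qquad
\lambda=\lceil2\log(1/\rho)\rceil,\qquad r=\lambda+24\cdot4^i/\delta\enspace.
\]
Here $i=0$ for the final call. For a child made by a call of \Merge, $i$ counts
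the strict ancestors of that call, within the test, that chose Anke. Note that
$N'\le N/2$.

The child is run $r$ times on the same input, except that each run receives $f$
plus the gains of the earlier runs. Its result is the maximum of the $r$
labellings if it lifts for Anke, and their minimum if it lifts for Boris. If the
gains are $g_1,\dots,g_r$, the parent records
$\max(0,\,g_1+\dots+g_r-r-\lambda)$.

\smallskip\noindent{\bf Main call.}
Given $K$ and $K'$, call \Lift{} for Anke with $U=V$, $x=y=0$, $\kappa=M+1$ and
the weighting $(1/K,1/K')$ of size $K^aK'$. Do so
$r_0=\lfloor\log(M+1)\rfloor+1$ times, with $f$ equal to the sum of the earlier
gains. Output the set $W$ of vertices that get the label $M+1$ in some run.

\section{Correctness of the algorithm}

\begin{theorem}\label{theo:main}
The set $W$ contains every dominion of Anke of width at most $K$, and is disjoint
from every dominion of Boris of width at most $K'$.
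\end{theorem}

We follow one certificate at a time through the recursion. Given a position $e$,
define for every position $i$
\[
\need_e(i)=\begin{cases}\lev(i,e)&\text{if }i<e\\0&\text{otherwise,}\end{cases}
\qquad
\tol_e(i)=\begin{cases}\lev(e,i)&\text{if }i>e\\0&\text{otherwise.}\end{cases}
\]
These extend to $D$ through $\pos$. Outside $D$ we put $\need_e=0$ and
$\tol_e=\infty$. They are the labels that the owner of the certificate needs, and
the labels of the opponent that it tolerates. As $\lev$ is a maximum over an
interval,
\begin{align}
e'\le e&\implies\need_{e'}\le\need_e\ \text{ and }\ \tol_{e'}\ge\tol_e\enspace,
\label{eq:left}\\
\lev(e,e')<\ell&\implies\need_{e'}|_\ell=\need_e|_\ell\ \text{ and }\
\tol_{e'}|_\ell=\tol_e|_\ell\enspace.\label{eq:block}
\end{align}
The \emph{$\ell$-block} of $e$ is the interval of positions $i$ with
$\lev(i,e)<\ell$. A pair $(x,y)$, with the owner's labelling written first,
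\emph{protects} $(e,\ell)$ if $x\ge\need_e|_\ell$ and $y|_\ell\le\tol_e$.

The edges of the game matter only through the next lemma.

\begin{lemma}\label{lem:step}
Suppose that the result of the $s$-th call of \Merge{} by a test protects $(e,1)$
for a certificate. Then the vertices of $D\cap U_I$ with position at most $e$ are
all in $S_s$ if the certificate is Anke's, and all outside $S_s$ if it is
Boris's.
\end{lemma}
\begin{proof}
Let $v$ be such a vertex and $u$ a successor forced by the certificate. If
$\pty(v)$ is bad, the owner's label of $u$ is at least
$\need_e(u)\ge\lev(u,v)\ge\pty(v)$. If it is good, the opponent's label of $u$ is
at most $\tol_e(u)\le\tol_{\pos(v)}(u)<\pty(v)$. For Anke this
is~\eqref{eq:step}, and for Boris it is the negation of~\eqref{eq:step}.
\end{proof}

Next we say what a call should achieve. Fix a certificate of a player $Q$. A
\emph{budget} $b$ assigns nonnegative reals to the positions, with sum at most
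$1$. We write $b(J)$ for the sum over a set $J$. The budget \emph{pays} for $v$
in a weighting $w$ on $U$ if $v\in D\cap U$ and $w_Q(v)\le b(\pos(v))$.

\begin{definition}[Tasks]
A \emph{task} of $Q$ consists of a certificate of $Q$, a position $e$, a level
$\ell$ and one or two budgets. It is of one of three kinds.
\begin{itemize}
\item An \emph{attack} $(e,\ell,b)$ \emph{fits} $\Lift(Q,U,x,y,\kappa,w)$ if
$(x,y)$ protects $(e,\ell)$, and every vertex $v$ in the $\ell$-block of $e$ with
$x(v)<\ell$ has $\kappa(v)\ge\ell$ and is paid by $b$ in $w$. It \emph{succeeds}
if $x'\ge\ell$ on the vertices of that block.
\item A \emph{defence} $(e,\ell,b)$ fits $\Lift(\bar Q,U,x,y,\kappa,w)$ if
$(y,x)$ protects $(e,\ell)$, and every $v$ with $\kappa|_\ell(v)>\tol_e(v)$ is
paid by $b$ in $w$. It succeeds if $x'|_\ell\le\tol_e$.
\item A \emph{merge task} $(e,\ell,b,b')$ fits a call of \Merge{} if
\begin{enumerate}
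\item[(a)] $x_{\bar Q}|_\ell\le\tol_e$;
\item[(b)] every $v$ with $x_Q(v)<\need_e|_\ell(v)$ has
$\kappa_Q(v)\ge\need_e(v)$ and is paid by $b$ in $w^Q$;
\item[(c)] every $v$ with $\kappa_{\bar Q}|_\ell(v)>\tol_e(v)$ is paid by $b'$ in
$w^{\bar Q}$.
\end{enumerate}
It succeeds if the result protects $(e,\ell)$.
\end{itemize}
A task \emph{reduces} to a sequence of tasks for subcalls if each of them fits
its subcall provided the earlier ones succeed, and it succeeds provided they all
do.
\end{definition}

\begin{lemma}\label{lem:base}
If a call of \Lift{} or \Merge{} applies the base rule, every task that fits it
succeeds.
\end{lemma}
\begin{proof}
A paid vertex has $w_Q(v)\le1$. Since the size is below $1$, it has
$w_{\bar Q}(v)>1$. So the base rule for $Q$ raises it to its cap, and the base
rule for $\bar Q$ leaves it alone. Every vertex that $Q$ must raise is paid, and
so is every vertex that $\bar Q$ must not raise.
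\end{proof}

\begin{lemma}\label{lem:merge}
Let a merge task $\tau$ of $Q$ fit a call of \Merge. If $\bar Q$ is chosen,
$\tau$ reduces to $\tau$, a defence and $\tau$ again. If $Q$ is chosen, $\tau$
reduces either to itself, or to a merge task, an attack and another merge task.
These at most four new tasks depend only on $\tau$.
\end{lemma}
\begin{proof}
Let $\tau=(e,\ell,b,b')$. Suppose $\bar Q$ is chosen. The weights of $Q$ do not
change, so $\tau$ fits the first subcall. Its success and~(c) make the defence
$(e,\ell,b')$ fit the call of \Lift. The success of the defence is condition~(a)
for the last subcall, while (b) and~(c) are unchanged.

Suppose $Q$ is chosen. Let $T$ be the set of positions $i$ with
$\need_e(i)\ge\ell$, an initial segment. If $T$ is empty then~(b) is vacuous and
$\tau$ fits the last subcall. Otherwise let $e'$ be the first position of $T$
such that the parts $T_<$ and $T_>$ of $T$ strictly before and after $e'$ both
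have budget at most $1/2$. Put $q=\lev(e',e)\ge\ell$.

The task $(e',q,2b\mathbf 1_{T_<},b')$ fits the first subcall, by~\eqref{eq:left}
and $q\ge\ell$. Suppose it succeeds, so that $(e',q)$ is protected. A vertex $v$
in the $q$-block of $e'$ has $\need_e(v)=q$. If $x^1_Q(v)<q$ then also
$x_Q(v)<q$, so~(b) applies to $v$. Hence the attack $(e',q,b)$ fits the call of
\Lift. If it succeeds too, every $v$ with $\pos(v)\le e'$ satisfies
\[
x^2_Q(v)\ge\max(\lev(v,e'),q)=\need_e(v)\enspace.
\]
Thus $(e,\ell,2b\mathbf 1_{T_>},b')$ fits the last subcall, and its success is
that of $\tau$.
\end{proof}

We turn to the tests. Let $\tau=(e,\ell,b)$ be an attack or a defence. Let $H$ be
the $\ell$-block of $e$ for an attack, and the set of all positions for a
defence. For integers $0\le k<1/\delta$, the \emph{landmark} $e_k$ is the first
position of $H$ with $b(H\cap[1,e_k])\ge k\delta$, if there is one. The
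\emph{marked levels} of $\tau$ are $\ell$ and the nonzero values $\tol_e(e_k)$.

With a cell $I=[\theta,\theta']$ we associate two sets of positions. For an
attack, $J=H$ and $J'=\emptyset$. For a defence,
\[
J=\{i:\tol_e(i)<\theta\},\qquad J'=\{i:\theta\le\tol_e(i)<\theta'\}\enspace.
\]
In both cases $J$ is a nonempty initial segment of $H$, and $J'$ is an interval
that directly follows it. A cell is \emph{dangerous} for a defence if
$\theta<\ell\le\theta'$, or if $b(J')$ exceeds $\delta$ (for Anke) or $1/h$ (for
Boris).

\begin{lemma}\label{lem:test}
Consider the test of $I=[\theta,\theta']$, and let $\tau$ fit the input
$(P,U_I,x,y,\kappa_P,w)$. Assume $\ell\in I$ if $\tau$ is an attack. Assume that
$\ell\le\theta$ and that $I$ is not dangerous if $\tau$ is a defence. Then
$\tau$, with $x_I$ as the result, reduces to $R$ merge tasks and a task for the
final call. If $\tau$ is Anke's, the merge tasks are all equal, and the new tasks
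depend only on $\tau$ and on the index of one landmark.
\end{lemma}
\begin{proof}
Let $Z\subseteq U_I$ be the set of vertices that $\tau$ requires to be paid.
Their positions lie in $J\cup J'$. For a defence this holds because
$\kappa_P\le\theta'$.

\smallskip\noindent{\bf Any position of $J$ can be protected.}
Let $e^*\in J$. We check conditions (a)--(c) for the position $e^*$ and the level
$1$, with ``is paid'' replaced by ``is in $Z$''.

For an attack, we claim that $x_P(v)\ge\need_{e^*}(v)$ and
$z(v)\le\tol_{e^*}(v)$ for all $v\in D\setminus Z$.
\begin{itemize}
\item If $v$ lies before $H$, then $x(v)\ge\need_e(v)=\need_{e^*}(v)\ge\ell$.
Since $\ell\ge\theta$, we get $x_P(v)=x(v)$ and $z(v)=0$.
\item If $v$ lies in $H$, then $x(v)\ge\ell>\need_{e^*}(v)$, and again
$x_P(v)=x(v)$ and $z(v)=0$.
\item If $v$ lies after $H$, then $\need_{e^*}(v)=0$ and
$\tol_{e^*}(v)=\tol_e(v)\ge\ell$. This is at least $\theta-1$, and at least
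$y(v)$ because $y|_\ell\le\tol_e$.
\end{itemize}
For $v\in Z$ we have $x_{\bar P}(v)=0$ and
$\kappa_P(v)\ge\ell>\need_{e^*}(v)$. The three conditions follow.

For a defence, apply~\eqref{eq:block} to $e$ and $\max J$, and
then~\eqref{eq:left}. This gives
\[
\tol_{e^*}\ge\tol_e|_\theta,\qquad
\need_{e^*}\le\max(\need_e|_\theta,\theta-1)\le\max(y,\theta-1)\enspace.
\]
As $\ell\le\theta$, we have $x|_\theta\le\tol_e|_\theta$, which gives~(a). A
vertex $v$ with position before $e^*$ has $\tol_e(v)<\theta$. Hence
$x(v)<\theta$, and so $z(v)\ge\need_{e^*}(v)$. If $v\notin U_I$, then $z(v)$ is
its initial label. If $v\in U_I$, then $z(v)$ is its cap, and $v\in Z$ because
$\kappa_P(v)\ge\theta$. This gives~(b). Finally, all nonzero values of $\kappa_P$
are at least $\theta$, so $\kappa_P(v)>\tol_e|_\theta(v)$ implies $v\in Z$. This
gives~(c).

It remains to choose the positions and the budgets.

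\smallskip\noindent{\bf If $\tau$ is Boris's.}
Put $d_0=\min J-1$. For $1\le s\le R$, let $d_s$ be the last position of $J$ with
$b(J\cap[1,d_s))\le s/R$. Then $d_R=\max J$, and the positions strictly between
$d_{s-1}$ and $d_s$ have budget at most $1/R$. Let $b_s$ be $Rb/2$ on those
positions and $b/2$ elsewhere. This is a budget.

We give the $s$-th call of \Merge{} the task $(d_s,1,b_s,b)$. Suppose the earlier
tasks succeeded. By Lemma~\ref{lem:step}, the vertices of $Z$ with position at
most $d_{s-1}$ are outside $S_{s-1}$ (for $s=1$ there are none). So $b_s$ pays in
$w^B$ for the vertices of $Z$ before $d_s$, while $b$ pays for $Z$ in $w^A$. Thus
the task fits. After the last one succeeds, $Z\cap S_R$ has its positions in
$J'$, and $b(J')\le1/h$. So $\tau$ fits the final call once its budget is
replaced by $hb/2$ on $J'$ and $b/2$ elsewhere.

\smallskip\noindent{\bf If $\tau$ is Anke's.}
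Let $k$ be the largest index with $e_k\in J$. It exists since $e_0=\min H$. We
have $b(J)\le(k+1)\delta$ and $b(J')\le\delta$. Hence the positions of
$J\cup J'$ after $e_k$ have budget at most $2\delta$. They therefore lie in the
longest interval $F\subseteq H$ that starts at $e_k+1$ and has $b(F)\le2\delta$.
For $\Lambda\in\{h,R\}$ and $\alpha=(\log\Lambda)/a$, put
\[
b^0=\frac{b\,\mathbf 1_{H\cap[1,e_k)}}{1-\delta},\qquad
b^\Lambda=\frac{b\,\mathbf 1_{[1,e_k]}+(1+\alpha)\,b\,\mathbf 1_F}
{1+2\alpha\delta}\enspace.
\]
These are budgets, the first because
$b(H\cap[1,e_k))\le k\delta\le1-\delta$. They depend only on $\tau$ and $k$.

The budget $b^0$ pays in $w^A$ for the vertices of $Z$ before $e_k$. The budget
$b^\Lambda$ pays for $Z$ in $w[S,\Lambda]$ whenever $S$ contains the vertices of
$Z$ with position at most $e_k$. The set $S_0$ does. By Lemma~\ref{lem:step} and
induction on $s$, the task $(e_k,1,b^0,b^R)$ fits each call of \Merge{} as long
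as it succeeded in the earlier ones. Then $\tau$ with the budget $b^h$ fits the
final call.
\end{proof}

\begin{lemma}\label{lem:rounds}
Let $\tau$ fit a call of \Lift{} of size at least $1$. Suppose that $x_I$ makes
$\tau$ succeed in every test to which Lemma~\ref{lem:test} applies. Then $\tau$
succeeds, unless it is Anke's and some abandoned cell contains one of its marked
levels.
\end{lemma}
\begin{proof}
Let $\tau$ be an attack. Let $Z$ be the current set of vertices in the
$\ell$-block of $e$ with $x(v)<\ell$. We maintain that, while $Z$ is nonempty,
$\ell$ lies in a cell $I$ with $Z\subseteq U_I$. This holds in round $0$. Since
$x$ only grows, Lemma~\ref{lem:test} applies to $I$. So every $v\in Z$ has a
claim in $I$ of value at least $\ell$. In step~2, either $v$ leaves $Z$ or it
enters $U'_I$. If $I$ is split, the invariant persists because $\kappa\ge\ell$ on
$Z$. If $I$ is abandoned and $\tau$ is Boris's, $Z$ becomes empty. If $I$ is
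abandoned and $\tau$ is Anke's, we are in the excluded case.

Let $\tau$ be a defence. Call a value \emph{safe} at $v$ if it is below $\ell$ or
at most $\tol_e(v)$. Any value below a safe one is safe. We show, round by round,
that only safe values are accepted. A cell that is not dangerous either lies
below $\ell$ or satisfies the assumptions of Lemma~\ref{lem:test}. In both cases
its claims are safe. A singleton is never dangerous. The sets $J'$ of the cells
of one round are disjoint, so fewer than $h$ of them have budget above $1/h$. At
most one cell contains $\ell$. As $\delta\ge1/h$, a round has at most $h$
dangerous cells. So among a claim and $h$ higher claims of the same vertex one is
safe, and then so is the lowest. This covers step~2.

Step~3 accepts claims only if $P$ is Boris, that is, if $\tau$ is Anke's. They
are safe unless the abandoned cell is dangerous. In that case it contains $\ell$,
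or $b(J')>\delta$. An interval of budget above $\delta$ contains a landmark
$e_k$, and then the cell contains $\tol_e(e_k)$.
\end{proof}

So only Anke's tasks can fail. We show that each failure increases the measure of
certain levels, while the total measure grows slowly.

\begin{lemma}\label{lem:mass}
Every run of \Lift{} satisfies $\mu_{f+g}(L)\le2\mu_f(L)$.
\end{lemma}
\begin{proof}
We use induction on the size. For $N<1$ we have $g=0$. Otherwise, as $g$ is a
maximum, it suffices to add up the increases caused by the recorded maps.

A cell abandoned in round $j$ is not a singleton, so its measure is at most
$2^{-j}\mu_f(L)$. No cell is abandoned before round $t_0$. A vertex lies in at
most $h$ sets $U'_I$ of a round, so at most $h2^{(j-t_0)/2}$ cells are abandoned
in round $j$. Together they add at most
\[
2^t\sum_{j\ge t_0}h2^{(j-t_0)/2}2^{-j}\mu_f(L)\le4h2^{t-t_0}\mu_f(L)
=\mu_f(L)/2\enspace.
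\]
For a child, induction gives $\mu_{f+g_1+\dots+g_r}(L)\le2^r\mu_f(L)$. So its
recorded map adds at most $2^{-\lambda}\mu_f(L)\le\rho^2\mu_f(L)$. The sum of
$\rho^2$ over the children is at most $1/2$ by Lemma~\ref{lem:sum}, whose proof
does not use this section.
\end{proof}

With each task $\tau$ of Anke we associate a probability distribution $\nu_\tau$
on $L$. It is the law of the level at which the following random walk, started
at $\tau$, stops.
\begin{itemize}
\item From a merge task, move to one of the four new tasks of
Lemma~\ref{lem:merge}, each with probability $1/4$.
\item From an attack or a defence, stop with probability $1/3$ at a uniformly
chosen marked level. Otherwise choose $0\le k<1/\delta$ uniformly, and move to
one of the two tasks that Lemma~\ref{lem:test} derives from $k$, each with
probability $1/2$.
\end{itemize}
If the selected task does not exist, stop at level $1$. The walk stops almost
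surely. The point is that $\nu_\tau$ depends on $\tau$ alone, and not on $f$ or
on the execution. We write $\nu_\tau(g)$ for the mean of $g$ under $\nu_\tau$.

\begin{lemma}\label{lem:gain}
Let $\tau$ fit a run of \Lift. If $\tau$ is Boris's, it succeeds. If $\tau$ is
Anke's, it succeeds or $\nu_\tau(g)\ge2$.
\end{lemma}
\begin{proof}
We use induction on the size, starting from Lemma~\ref{lem:base}. By the way the
repetitions of a child are combined, a task of Boris succeeds if it succeeds in
all of them, and a task of Anke succeeds if it succeeds in one of them.

Suppose $\tau$ fails. By Lemma~\ref{lem:rounds} there are two cases. In the
first, $\tau$ is Anke's and an abandoned cell contains a marked level. This level
has probability at least $1/(3(1+1/\delta))\ge\delta/6$, so
$\nu_\tau(g)\ge t\delta/6=2$.

In the second, $\tau$ fails in a test to which Lemma~\ref{lem:test} applies.
Follow the first failing task through the reductions of Lemmas~\ref{lem:test}
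and~\ref{lem:merge}. By Lemma~\ref{lem:base} we reach a child and a task $\tau'$
that fits it and fails. By induction $\tau'$, and hence $\tau$, is Anke's. So
$\tau'$ fails in all $r$ repetitions, and induction gives
$\nu_{\tau'}(g_1+\dots+g_r)\ge2r$. Therefore
$\nu_{\tau'}(g)\ge r-\lambda=24\cdot4^i/\delta$.

The walk passes from $\tau$ to either task of Lemma~\ref{lem:test} with
probability at least $\delta/3$. From there the reductions reach $\tau'$ by at
most $i+1$ moves of probability $1/4$, since the merge task stays the same when
Boris is chosen. Hence $\nu_\tau\ge(\delta/3)4^{-i-1}\nu_{\tau'}$. As $g\ge0$, we
get $\nu_\tau(g)\ge2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
All gaps are below $M+1$, so $\need_1|_{M+1}=0$ and the $(M+1)$-block of position
$1$ contains every position.

For a certificate of Boris of width at most $K'$, the defence $(1,M+1,1/K')$ fits
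every run of the main call. It succeeds by Lemma~\ref{lem:gain}. So no vertex of
the certificate gets the label $M+1$.

For a certificate of Anke of width at most $K$, the attack $\tau=(1,M+1,1/K)$
fits every run. Suppose it always fails, and let $f$ be the sum of the $r_0$
gains. Then $\nu_\tau(f)\ge2r_0$ by Lemma~\ref{lem:gain}. But
$\mu_f(L)\le2^{r_0}(M+1)$ by Lemma~\ref{lem:mass}, so
$f\le r_0+\log(M+1)<2r_0$. This is a contradiction. Hence some run gives the
label $M+1$ to all vertices of the certificate.
\end{proof}

\section{Time complexity of the algorithm}

\paragraph*{Counting the children}

\begin{lemma}\label{lem:sum}
If $h$ is large enough in terms of $\eps$, the children of any run of \Lift{}
satisfy
\[
r=O(\rho^{-\eps}),\qquad\sum\rho^2\le1/2,\qquad
\sum r\rho^{1+2\eps}\le1/2\enspace.
\]
\end{lemma}
\begin{proof}
In this proof the hidden constants depend on $\eps$ but not on $h$.

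Let $\varphi_I=\vol(U_I)/\vol(U)$. In each round $\sum_I\varphi_I\le3h$, because
a vertex lies in at most $h$ sets $U'_I$ of the previous round. A cell of round
$j\ge1$ comes from one that was not abandoned, so
$\varphi_I\le\min(1,2^{(t_0-j+1)/2})$. Summing over all rounds,
\begin{equation}\label{eq:cells}
\sum_I\varphi_I^{1+\eps}=O(ht_0)=O(h\log h)\enspace.
\end{equation}

Consider a call of \Merge{} made by a test. Both sizes start at
$\bar N=2R^{3\delta-1}N$. At depth $d$ of its recursion there are at most $2^d$
calls. Let one of them make a child of size $N'$, and put $u=\log(\bar N/N')$.
At each of its ancestors, the chosen weighting had size at least $N'$. So Boris
was chosen at most $1+u$ times, and Anke $i\le1+u/a$ times. Hence
$u\ge(d-2)a/(a+1)$. Since $a\ge3/\eps$, we have
$1+\eps/2\le(1+\eps)a/(a+1)\le2$. So the children made through this call of
\Merge{} satisfy
\[
\sum(N')^{1+\eps}\le\bar N^{1+\eps}\sum_{d\ge0}2^d\,2^{4-(1+\eps/2)d}
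=O(\bar N^{1+\eps})\enspace.
\]
A test makes $R$ such calls, and a final call of size $2h^{3\delta-1}N$. We have
$(1-3\delta)(1+\eps)\ge1+\eps/2$ and $R^{\eps/2}=h^2$. So the children of one
test satisfy
\[
\sum(N'/N)^{1+\eps}=O\big(R\cdot R^{-1-\eps/2}+h^{-1-\eps/2}\big)
=O(h^{-1-\eps/2})\enspace.
\]
With~\eqref{eq:cells} this gives $\sum\rho^{1+\eps}=O(h^{-\eps/2}\log h)$ over
all children. Finally $2^u\le1/\rho$, so $4^i\le4\rho^{-2/a}$ and
$r=O(\rho^{-\eps})$. Both sums in the statement are therefore
$O(h^{-\eps/2}\log h)$, which tends to $0$ as $h$ grows.
\end{proof}

From now on $h$ is fixed, and all constants depend on $\eps$ only.

\paragraph*{Cost of the main call}
We may assume that $K$ and $K'$ are powers of two and at most $2n$.

\begin{lemma}\label{lem:time}
The algorithm runs in time $O(X^{1+4\eps})$, where $X=K^aK'm$.
\end{lemma}
\begin{proof}
A call on a set $U$ reads labels only on $U$ and on successors of $U$. We pass it
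just these $O(\vol(U))$ values. We first count steps, treating an operation on a
weight or the splitting of a cell as one step, and ignoring the handling of
gains.

Every size given to \Lift{} is at least $1/h$. We claim that a run takes at most
$C(N\vol(U))^{1+2\eps}$ steps. Each call of \Merge{} takes $O(\vol(U_I))$ steps
of its own. These calls form binary trees in which every internal node makes a
child. So they can be charged to the children, except for $O(\vol(U_I))$ steps
per test. Copying the input and combining the result of a repetition are also
charged to the child. There are $O(\log(2\vol(U)))$ rounds, each with
$O(\vol(U))$ remaining steps. Thus a run, together with what is charged to it,
takes at most $C_0(N\vol(U))^{1+2\eps}$ steps outside its children. By induction
and Lemma~\ref{lem:sum}, its children take at most
\[
\sum rC(\rho N\vol(U))^{1+2\eps}\le\tfrac C2\,(N\vol(U))^{1+2\eps}
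\]
steps. So $C=2C_0$ proves the claim, and the whole algorithm takes
$O(X^{1+2\eps}\log(2n))$ steps.

The recursion through \Lift{} and \Merge{} has depth $O(\log(2n))$. Hence weights
are rationals of $O(\log(2n))$ bits. Sizes are stored through their logarithms,
which are rationals of bounded denominator.

A gain is stored as a step function. Its breakpoints come from the ends of
abandoned cells, and each is handled a bounded number of times, including one
sorting, by each enclosing call. The current values $2^{f(\ell)}$ are kept in one
segment tree. It supports interval sums, and multiplying an interval by a power
of two, in $O(\log(2M))$ integer operations. A gain is applied to the tree after
each repetition, and these updates are undone when the child ends. A cell is
split by binary search on interval sums.

By Lemma~\ref{lem:mass}, the total $\mu_f(L)$ at most doubles with each earlier
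repetition of each enclosing call. Since $\rho\ge1/(hX)$, every child has
$r=O(X^\eps)$. So the integers in the tree have $O(X^\eps\log(2n))$ bits. They
are only added, subtracted, compared and shifted. The total time is thus
$X^{1+3\eps}$ times a polylogarithm of $n$, and $n\le m\le X$.
\end{proof}

\begin{theorem}\label{theo:time}
For every $\eps>0$ there is a constant $c$ with the following property. Given a
parity game with $n$ vertices and $m$ edges, and integers $K,K'\ge1$, one can
compute deterministically in time
\[
O\big((mK')^{1+\eps}K^c\big)
\]
a set that contains all dominions of width at most $K$ of a given player, and
meets no dominion of width at most $K'$ of the opponent. In particular:
\begin{enumerate}
\item A subset of a player's winning region that contains all of that player's
dominions of width at most $K$ can be found in time $O((mn)^{1+\eps}K^c)$. If
every vertex lies in a dominion of width at most $K$, the game can be solved in
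this time, even when $K$ is not given.
\item If $K$ is given and the starting vertex is promised to lie in a dominion of
width at most $K$, its winner can be found in time $O(m^{1+\eps}K^c)$.
\item Every parity game can be solved in time $O((mn)^{1+\eps}(\eta+1)^c)$, where
$\eta$ is the number of vertices of odd priority or of even priority, whichever
is smaller.
\end{enumerate}
\end{theorem}
\begin{proof}
Apply Theorem~\ref{theo:main} and Lemma~\ref{lem:time} with a parameter at most
$\eps/4$. The roles of the players are exchanged by swapping the owners and
adding $1$ to all priorities.

For the first item take $K'=n$. The opponent's winning region is a dominion of
width at most $n$, so the output avoids it. If $K$ is not given, try
$K=1,2,4,\dots$ for both players until the two outputs cover $V$. For the second
item take $K'=K$ and increase $c$ by $1+\eps$.

For the third item, assume by symmetry that $\eta$ vertices have odd priority. By
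the first item it is enough to show that Anke's winning region has width at most
$\eta+1$. Take a certificate on it of least width and, among those, of least sum
of gaps. No gap is $0$, since its two positions could be merged. Lowering any gap
by $1$ must then violate the condition at some vertex $v$, and this can happen
only if $\pty(v)$ is odd. That gap is the only one of value at least $\pty(v)$
between $v$ and a successor placed before $v$. So it is the nearest such gap
before $v$, and is determined by $v$. Hence there are at most $\eta$ gaps.
\end{proof}

\end{document}
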